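\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\ul}{\underline l}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\bf Beyond the Growth-Speed Bound: A Global Axon Observer and the Threshold for Rapid Output Feedback of a Linearized Axon with Unpredictable, Bounded Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Therapies for nerve injury aim to regrow axons, whose elongation is driven by tubulin supplied from the soma. The backstepping observer and output-feedback law of Demir, Koga and Krstic for this moving-boundary PDE--ODE system need a bound on the growth speed. We determine what can replace that bound when the length stays in a compact interval of positive values.

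For estimation, no replacement is needed. From the length and the tubulin flux at the growth cone, we build an observer that converges globally at any prescribed rate, with constants independent of the speed. It applies to the linearized model and, for nonnegative cone concentration, to the nonlinear model.

For control, we consider the linearized model with an unconstrained soma input. The length is a measured but unpredictable signal with $|l(t)-l(s)|\le\omega(|t-s|)$. Output feedback achieves every exponential decay rate in $L^1$, uniformly over these signals, if and only if $\omega(0^+)=0$. Otherwise there is a finite rate that no causal controller can exceed, even with the full state. When the cone concentration is clamped and the length moves freely in an interval of width $\Delta$, the supremum of the attainable rates is $g+a^2/(4D)+\Lambda_*D/\Delta^2$. Here $D$, $a$, $g$ are the diffusivity, transport velocity and degradation rate, and $\Lambda_*\in[\pi^2,4800]$ is a universal constant.
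\end{abstract}

\section{INTRODUCTION}

A damaged neuron recovers its function only if its axon grows back to its target. The material for this growth is tubulin, which is produced in the soma, carried along the axon, and assembled into microtubules in the growth cone. The cone does not move in an orderly way. It advances and retracts at random \cite{katz}, and mechanical tension can lengthen an axon far faster than it grows by itself \cite{pfister}.

McLean and Graham \cite{mclean} described tubulin-driven growth by a parabolic PDE with a moving boundary. Diehl, Henningsson, Heyden and Perna \cite{diehl} coupled such a PDE to an ODE for the cone. Demir, Koga and Krstic designed a locally stabilizing state feedback for this model \cite{dkk21}, and then an observer and an output feedback with sensors at the cone \cite{dkk22}. Later work includes a journal treatment \cite{dkk24}, delay compensation \cite{delay} and event-triggered control \cite{petc}. The results of \cite{dkk22} concern a linearized plant, and their proofs require $|\dot l|\le D/(8\bar l)$, where $\bar l$ bounds the length. The permitted speed thus tends to zero as the axon gets longer.

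Restrictions on the boundary motion are common in the control of parabolic PDEs. The designs for the Stefan problem in \cite{koga} use the monotonicity of the interface. For an externally driven boundary, Izadi, Abdollahi and Dubljevic \cite{izadi} solve a time-dependent kernel equation along a given smooth motion, and Yan, Liu and Han \cite{yan} approximate such kernels by neural operators. These works give sufficient conditions. They do not say whether a restriction on the motion belongs to the method or to the plant.

This paper answers that question for the sensors and the actuator of \cite{dkk22}, with the length confined to an interval $[\ul,\bar l]$, $\ul>0$. The answers for estimation and control differ.

For estimation the speed bound can be dropped. Theorem~\ref{t1} gives a global observer with any decay rate. It also covers the nonlinear model when the cone concentration is nonnegative.

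For control the bound can be weakened to an arbitrary modulus of continuity, but it cannot be dropped. Here we treat the linearized plant with unconstrained input and regard the length as an external signal whose increments are bounded by a function $\omega$. Theorem~\ref{t2}, our main result, shows that all $L^1$ decay rates are uniformly attainable exactly when $\omega(0^+)=0$. Its negative half applies to all causal controllers, including nonlinear and time-varying ones. It also shows that measuring the whole profile gives no better rate than measuring at the cone. For a clamped cone, Theorem~\ref{t3} finds how the best rate depends on the parameters, and shows that an arbitrarily short preview of the length removes the limit. These control results do not address length regulation when the nonlinear model predicts the length exactly.

Several ingredients have earlier sources. Extension by zero across a moving boundary underlies the weak formulation of the Stefan problem \cite{friedman}. We use modal pole placement \cite{triggiani}, a monotone nonlinearity in an observer as in \cite{arcak}, and a duality argument of Runge type \cite{jones}. The impossibility proof is in the spirit of Chetaev's instability functions and of extremal norms for switched systems \cite{barabanov}. Its new element is an explicit functional that the soma cannot reduce quickly once the tip is placed where the functional peaks.

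Section~\ref{s2} gives the model. Section~\ref{s3} constructs the observer. Section~\ref{s4} proves the necessary and sufficient condition for output feedback. Section~\ref{s5} treats the clamped cone, and Section~\ref{s6} concludes.

\section{MODELING OF AXON GROWTH}\label{s2}

Let $c(x,t)$ be the tubulin concentration on $0<x<l(t)$, and let $c_{\rm c}(t)$ be the concentration in the cone. The model of \cite{diehl}, with the input $q_{\rm s}$ of \cite{dkk22}, is
\begin{equation}\label{nl}
\begin{aligned}
&c_t=\cA c,\qquad c_x(0,t)=-q_{\rm s}(t),\qquad c(l(t),t)=c_{\rm c}(t),\\
&l_{\rm c}\dot c_{\rm c}=(a-gl_{\rm c})c_{\rm c}-Dc_x(l(t),t)-(r_{\rm g}c_{\rm c}+\tilde r_{\rm g}l_{\rm c})(c_{\rm c}-c_\infty),\\
&\dot l=r_{\rm g}(c_{\rm c}-c_\infty),
\end{aligned}
\end{equation}
where $\cA=D\partial_x^2-a\partial_x-g$. The positive constants $l_{\rm c}$, $r_{\rm g}$, $\tilde r_{\rm g}$, $c_\infty$ describe the size of the cone and the assembly kinetics. The linearized plant of \cite{dkk22} is
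\begin{equation}\label{lin}
u_t=\cA u,\qquad u_x(0,t)=U(t),\qquad u(l(t),t)=H^\top X(t),\qquad \dot X=AX+Bf,
\end{equation}
where $f(t)=u_x(l(t),t)$. The measured signals are $f$, $C_0X$ and $l$. For the axon,
\[
A=\begin{bmatrix}\tilde a&0\\ r_{\rm g}&0\end{bmatrix},\quad
B=\begin{bmatrix}-D/l_{\rm c}\\0\end{bmatrix},\quad
H=\begin{bmatrix}1\\-(a-gl_{\rm c})c_\infty/D\end{bmatrix},\quad
C_0=\begin{bmatrix}0&1\end{bmatrix},
\]
with a constant $\tilde a$. Then $(A,B)$ is controllable and $(A,C_0)$ is observable. We use nothing else about these matrices. Thus in \eqref{lin} we allow any $D>0$, $a,g\in\mathbb R$, $H\in\mathbb R^n$, and any matrices with these two properties. The case $n=0$, with boundary condition $u(l(t),t)=0$, is the \emph{clamped cone}.

In \cite{dkk22} the second component of $X$ is the length error, but the observer analysis there treats $l$ as a signal subject to bounds. We take this view of \eqref{lin} throughout, so $l$ is not tied to $X$. A \emph{history} is a locally Lipschitz function $l$ on $[0,\infty)$. No bound on its Lipschitz constant is imposed.

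The substitution $x\mapsto x/l(t)$ and standard theory \cite{lsu,lieberman} give a unique solution of \eqref{lin} for smooth data. Lemma~\ref{l1} extends it to $u(\cdot,0)\in L^1$ and $U\in L^1_{\rm loc}$, with $f\in L^1_{\rm loc}$. We also use the maximum principle, interior estimates, and Gaussian bounds for the heat kernel of a fixed interval.

We write $\|\cdot\|$ for the spatial $L^1$-norm, and set $\Phi(t)=\|u(\cdot,t)\|+|X(t)|$. Unless stated otherwise, $C$ is a constant depending only on the plant and on the bounds $\ul,\bar l$ below.

\medskip\noindent\textbf{Design Task:} Find the conditions on the motion of $l$ under which the state can be estimated, and \eqref{lin} can be stabilized, at any prescribed rate and with constants that do not depend on the history.

\section{STATE ESTIMATION DESIGN}\label{s3}

The observer needs only one assumption on the length.

\begin{assumption}\label{a1}
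There are constants $0<\ul<\bar l$ such that $\ul\le l(t)\le\bar l$ for all $t\ge0$.
\end{assumption}

Put $R=2\bar l$, $z=H^\top X$, $\kappa=-H^\top B/D$ and $G^\top=-H^\top(A+gI)$. For the axon, $\kappa=1/l_{\rm c}$. Define
\begin{equation}\label{tr}
w(x,t)=u(x,t)-z(t)-\kappa\int_x^{l(t)}e^{\kappa(x-\xi)}\big(u(\xi,t)-z(t)\big)\,d\xi
\end{equation}
for $x\le l(t)$, and $w=0$ for $x>l(t)$. The observer runs on the \emph{fixed} interval $(0,R)$:
\begin{equation}\label{obs}
\begin{aligned}
&\hat w_t=\cA\hat w+Df\,\delta_{l(t)}+\one_{x<l(t)}\,e^{\kappa(x-l(t))}\hat\sigma-P\hat w,\\
&\hat w_x(0,t)-\kappa\hat w(0,t)=U(t),\qquad \hat w(R,t)=0,\\
&\hat u(x,t)=\hat w(x,t)+\kappa\int_x^{l(t)}\hat w(\xi,t)\,d\xi+\hat z(t).
\end{aligned}
\end{equation}
Here $\delta_{l(t)}$ is the Dirac mass at the tip.

\begin{theorem}\label{t1}
Let Assumption~\ref{a1} hold and let $\lambda>0$. There are a finite-rank operator $P$, gains $L$ and $k_2$, and a constant $M$, all independent of the history, with the following properties.

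(a) For the plant \eqref{lin}, let
\[
\dot{\hat X}=A\hat X+Bf+L(C_0X-C_0\hat X),\qquad \hat z=H^\top\hat X,\qquad\hat\sigma=G^\top\hat X .
\]
Then $\tilde\Phi:=\|w-\hat w\|_{L^1(0,R)}+|X-\hat X|$ satisfies, for all inputs and initial states,
\begin{equation}\label{est}
\|u-\hat u\|_{L^1(0,l(t))}+\tilde\Phi(t)\le Me^{-\lambda t}\tilde\Phi(0).
\end{equation}
The same holds with $H^1$ in place of $L^1$ if $w-\hat w$ is initially in $H^1$ and vanishes at $R$.

(b) Consider a classical solution of \eqref{nl} with $c_{\rm c}\ge0$. In \eqref{tr} and \eqref{obs} take $u=c$, $z=c_{\rm c}$, $U=-q_{\rm s}$, $f=c_x(l(t),t)$ and $\kappa=1/l_{\rm c}$. Let
\[
\psi(z)=\tilde r_{\rm g}c_\infty+\psi_1z-\frac{r_{\rm g}}{l_{\rm c}}z|z|,\qquad
\psi_1=\frac{a+r_{\rm g}c_\infty}{l_{\rm c}}-g-\tilde r_{\rm g},
\]
\[
\hat z=\zeta+k_2l,\qquad \dot\zeta=\psi(\hat z)-\kappa Df-k_2r_{\rm g}(\hat z-c_\infty),\qquad\hat\sigma=-g\hat z-\psi(\hat z).
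\]
Then \eqref{est} holds with $\tilde\Phi:=\|w-\hat w\|_{L^1(0,R)}+|z-\hat z|$.
\end{theorem}

Neither observer differentiates a measurement. The next three subsections prove the theorem.

\subsection{Backstepping transformation}

Let $\sigma=G^\top X$ in case (a) and $\sigma=-gz-\psi(z)$ in case (b). In both cases $\dot z+gz=-\sigma-\kappa Df$. The function $v=(u-z)\one_{x<l}$ is continuous at the tip, and $v_x$ jumps there by $-f$. Hence, in the sense of distributions on $x>0$,
\[
(\partial_t-\cA)v=Df\,\delta_l+(\sigma+\kappa Df)\one_{x<l}.
\]
Formula \eqref{tr} reads $w(x)=v(x)-\kappa\int_0^\infty e^{-\kappa\xi}v(x+\xi)\,d\xi$. This map commutes with $\partial_t-\cA$. It sends $\delta_l$ to $\delta_l-\kappa e^{\kappa(x-l)}\one_{x<l}$, and it sends $\one_{x<l}$ to $e^{\kappa(x-l)}\one_{x<l}$. Therefore
\begin{equation}\label{ext}
w_t=\cA w+Df\,\delta_l+\one_{x<l}\,e^{\kappa(x-l)}\sigma .
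\end{equation}
Differentiating \eqref{tr} gives $w_x-\kappa w=u_x$, so the inverse transformation is
\begin{equation}\label{inv}
u(x,t)=w(x,t)+\kappa\int_x^\infty w(\xi,t)\,d\xi+z(t).
\end{equation}
On $0<x<l(t)$, the plant \eqref{lin} is thus equivalent to the target system
\begin{equation}\label{tar}
\begin{aligned}
&w_t=\cA w+e^{\kappa(x-l)}G^\top X,\qquad w_x(0,t)-\kappa w(0,t)=U,\qquad w(l(t),t)=0,\\
&\dot X=AX+Bf,\qquad f=w_x(l(t),t).
\end{aligned}
\end{equation}
The norms $\Phi$ and $\|w\|+|X|$ are equivalent, uniformly in $l$. The speed $\dot l$ appears in neither \eqref{ext} nor \eqref{tar}.

\subsection{Observer gain}

The function $w$ is known to vanish on $(\bar l,R)$, and we use this fact as a measurement. With the homogeneous boundary conditions of \eqref{obs}, $\cA$ is self-adjoint in $L^2((0,R),e^{-ax/D}dx)$. Let $\cA\varphi_i=-\mu_i\varphi_i$ with $\mu_1<\mu_2<\cdots$. Choose $N$ with $\mu_{N+1}>\lambda+1$, and choose $k_1$ with $k_1+\mu_1>\lambda+1$.

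The functions $\varphi_1,\dots,\varphi_N$ are analytic, so they are linearly independent on $(\bar l,R)$. Hence there are bounded functions $\vartheta_i$ with $\int_{\bar l}^R\vartheta_i\varphi_j\,dx=\delta_{ij}$ for $i,j\le N$. Set
\[
Pe=k_1\sum_{i=1}^N\varphi_i\int_{\bar l}^R\vartheta_i\,e\,dx .
\]
Then $Pw=0$.

Let $\Pi$ be the spectral projection onto the first $N$ modes. For $e_t=(\cA-P)e$, the components $e_-=\Pi e$ and $e_+=e-e_-$ satisfy
\[
\partial_te_+=\cA e_+,\qquad \partial_te_-=(\cA-k_1)e_--Pe_+ .
\]
In $L^1$ and $H^1$, the first equation has a bounded propagator for $t\le1$. For $t\ge1$ it decays at rate $\mu_{N+1}$, by smoothing through $L^2$. The second equation is finite-dimensional. So the semigroup of $\cA-P$ has norm at most $M_0e^{-(\lambda+1)t}$ on $L^1$ and on $\{e\in H^1:e(R)=0\}$. From $L^2$ to $H^1$, its norm is at most $M_0(1+t^{-1/2})e^{-(\lambda+1)t}$.

\subsection{Stability analysis of the observer error system}

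By \eqref{ext} and $Pw=0$, the error $e=w-\hat w$ satisfies homogeneous boundary conditions and
\[
e_t=(\cA-P)e+\one_{x<l}\,e^{\kappa(x-l)}(\sigma-\hat\sigma).
\]
The history enters only through a bounded factor in the source.

In case (a), choose $L$ so that $A-LC_0$ has spectrum in ${\rm Re}\,s<-\lambda-1$. Duhamel's formula and \eqref{inv} give \eqref{est} in both norms.

In case (b), $\dot{\hat z}=\psi(\hat z)-\kappa Df+k_2r_{\rm g}(z-\hat z)$. Since $z\mapsto z|z|$ is increasing,
\[
\frac{d}{dt}|z-\hat z|=-(k_2r_{\rm g}-\psi_1)|z-\hat z|-\frac{r_{\rm g}}{l_{\rm c}}\big|z|z|-\hat z|\hat z|\big| .
\]
Choose $k_2r_{\rm g}\ge\psi_1+\lambda+1$, multiply by $e^{\lambda t}$ and integrate. The two dissipative terms control $|\sigma-\hat\sigma|$, so
\[
e^{\lambda t}|z-\hat z|(t)+\int_0^te^{\lambda s}|\sigma-\hat\sigma|\,ds\le C|z-\hat z|(0).
\]
Duhamel's formula in $L^1$ and \eqref{inv} again give \eqref{est}. This proves Theorem~\ref{t1}.\qed

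\section{OBSERVER-BASED OUTPUT-FEEDBACK CONTROL}\label{s4}

We replace the speed bound by a general bound on the increments of the length.

\begin{assumption}\label{a2}
For a given nondecreasing $\omega:(0,\infty)\to[0,\bar l-\ul]$, we have $|l(t)-l(s)|\le\omega(|t-s|)$ for all $t\ne s$.
\end{assumption}

Set $\Delta=\omega(0^+)$. This is the distance that the tip may cover in an arbitrarily short time. A speed bound, a H\"older bound, or any other modulus of continuity gives $\Delta=0$. The choice $\omega\equiv\bar l-\ul$ imposes no restriction. A history is \emph{admissible} if it satisfies Assumptions~\ref{a1} and~\ref{a2}.

A \emph{strategy} assigns an input $U\in L^1_{\rm loc}$ to each admissible history and initial state of \eqref{lin}, in such a way that $U|_{[0,t]}$ depends only on the initial state and on $l|_{[0,t]}$. Every causal feedback with a well-posed closed loop defines a strategy. A rate $\lambda\in\mathbb R$ is \emph{attainable} if some strategy and some constant $M$ give
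\begin{equation}\label{att}
\Phi(t)\le Me^{-\lambda t}\Phi(0),\qquad t\ge0,
\end{equation}
for all initial states and all admissible histories. Let $\lambda_*$ be the supremum of the attainable rates.

\begin{theorem}\label{t2}
Consider the plant \eqref{lin} under Assumptions~\ref{a1} and~\ref{a2}.

(a) For every $\lambda$ there is $\Delta_\lambda>0$, independent of $\omega$, such that $\lambda$ is attainable whenever $\Delta<\Delta_\lambda$.

(b) There is an absolute constant $C_*$ such that, if $\Delta>0$,
\[
\lambda_*\le g+C_*\Big(\frac{D}{\Delta^2}+\frac{a^2}{D}+D\kappa^2\Big).
\]

(c) For every $\lambda<\lambda_*$ there is a causal output feedback that uses only $f$, $C_0X$, $l$ and the observer of Theorem~\ref{t1}(a), and that gives
\[
\Phi(t)+\tilde\Phi(t)\le Me^{-\lambda t}\big(\Phi(0)+\tilde\Phi(0)\big)
\]
for all initial states and all admissible histories.

In particular, output feedback achieves every rate uniformly if and only if $\omega(0^+)=0$.
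\end{theorem}

The proof occupies the rest of this section.

\subsection{Estimates that do not depend on the speed}

We use the scalar problem
\begin{equation}\label{sc}
p_t=\cA p+s,\qquad p_x(0,t)-\kappa p(0,t)=U,\qquad p(l(t),t)=0 .
\end{equation}

\begin{lemma}\label{l1}
Let Assumption~\ref{a1} hold. In (a) and (b), suprema and integrals in time are over $[0,T]$, with $T\le1$.

(a) Solutions of \eqref{sc} satisfy
$\ \sup\|p\|+\int|p_x(l,t)|\le C\big(\|p(0)\|+\int|U|+\int\|s\|\big)$.

(b) Solutions of \eqref{tar}, with an extra source $s$ in the PDE, satisfy
\[
\sup\|w\|+\int|f|\le C\Big(\|w(0)\|+T|X(0)|+\int|U|+\int\|s\|\Big),\qquad
\sup|X|\le C\Big(|X(0)|+\int|f|\Big).
\]

(c) For any input, any $x\ge\ul/2$ and $0<h\le\min\{1,t\}$, solutions of \eqref{tar} satisfy
\[
|w(x,t)|\le Ch^{-1/2}\sup_{[t-h,t]}\big(\|w\|+|X|\big).
\]
For $t\le1$ they also satisfy $|w(x,t)|\le C\|w(0)\|_{L^\infty}+C\sup_{[0,t]}(\|w\|+|X|)$.
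\end{lemma}

\begin{proof}
(a) By linearity, assume $p(0)\ge0$, $s\ge0$ and $U\le0$. Then $p\ge0$ and $p_x(l,t)\le0$. With $\chi=e^{(\kappa-a/D)x}$, integration by parts gives
\[
\frac{d}{dt}\int_0^lp\chi\,dx+D\chi(l)|p_x(l,t)|=(D\kappa^2-a\kappa-g)\int_0^lp\chi\,dx-DU+\int_0^ls\chi\,dx .
\]
Now apply Gronwall's inequality.

(b) The bound on $X$ is variation of constants. Insert it in (a), with the coupling term counted as a source, and apply Gronwall's inequality to $\int_0^t|f|$.

(c) The function $|w|$, extended by zero, satisfies $(\partial_t-\cA)|w|\le C|X|$ on $x>0$. Apply the local $L^1$--$L^\infty$ estimate for subsolutions on a cylinder of radius comparable to $\sqrt h$. For the last claim, use its version up to the initial time.
\end{proof}

\subsection{Flushing the axon without disturbing the cone}

The soma can cancel any error located away from the tip, almost completely and in any short time, while leaving the tip almost unaffected.

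\begin{lemma}\label{l2}
Let $b,d,\eps>0$, $b+d\le\bar l$ and $0<\tau\le1$. There is a bounded finite-rank linear map $\cK_b$ on $L^1(0,b)$, with values in $C_c^\infty(0,\tau)$, with the following property. Let $w_0$ be supported in $[0,b]$, and let $l$ satisfy Assumption~\ref{a1} with $l\ge b+d$ on $[0,\tau]$. Then the solution of \eqref{tar} from $(w_0,0)$ with $U=\cK_bw_0$ satisfies
\[
\|w(\tau)\|+\int_0^\tau|f|\,dt\le\eps\|w_0\| .
\]
\end{lemma}

\begin{proof}
Let $p$ solve $p_t=\cA p$ on $(0,R)$, with datum $w_0$ and the boundary conditions of \eqref{obs}. Put $Q=(b+d/4,R)\times(0,\tau)$ and
\[
\mathcal R(w_0,U)=\big(p(\cdot,\tau),\,p|_Q\big)\in L^2(0,R)\times L^2(Q).
\]
We claim that $\mathcal R(w_0,0)$ lies in the closure of $E=\{\mathcal R(0,U):U\in C_c^\infty(0,\tau)\}$.

Let $(\phi_1,\phi_2)\perp E$, and solve
\[
-\phi_t=D\phi_{xx}+a\phi_x-g\phi+\one_Q\phi_2,\qquad\phi(\cdot,\tau)=\phi_1,
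\]
with $D\phi_x+(a-D\kappa)\phi=0$ at $x=0$ and $\phi=0$ at $x=R$. Then
\[
\big\langle\mathcal R(w_0,U),(\phi_1,\phi_2)\big\rangle=\int_0^bw_0\,\phi(x,0)\,dx-D\int_0^\tau U\phi(0,t)\,dt .
\]
Orthogonality gives $\phi(0,t)=0$, and then $\phi_x(0,t)=0$. The extension of $\phi$ by zero to $x<0$ therefore solves the homogeneous equation on $x<b+d/4$. It is analytic in $x$, so it vanishes there. By continuity $\phi(\cdot,0)=0$ on $(0,b)$. Hence $\mathcal R(w_0,0)\perp(\phi_1,\phi_2)$, which proves the claim.

The map $w_0\mapsto\mathcal R(w_0,0)$ is compact on $L^1(0,b)$, because $\tau>0$ and $Q$ is at positive distance from $[0,b]$. Project it orthogonally onto a large enough finite-dimensional subspace of $E$. For any $\eps'>0$, this yields a finite-rank linear $\cK_b$ such that $\mathcal R(w_0,\cK_bw_0)$ has norm at most $\eps'\|w_0\|$.

Let $\eta$ be a smooth cutoff equal to $1$ on $[0,b+d/2]$ and to $0$ on $[b+3d/4,R]$. Since $\eta p$ vanishes near the tip, the pair $(\eta p,0)$ solves \eqref{tar} with the same input, zero tip flux, and the extra source $s=\eta\cA p-\cA(\eta p)$. The function $p$ is initially zero on $x>b$, so the interior energy estimate gives $\int\|s\|\le C_d\|p\|_{L^2(Q)}$. Apply Lemma~\ref{l1}(b) to $(w-\eta p,X)$ and take $\eps'$ small.
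\end{proof}

Suppose that $d\le\ul/6$ and $\omega(\tau)\le d$. To \emph{flush} at time $t_*$, let $b$ be the largest multiple of $d$ with $b\le l(t_*)-2d$, and apply $\cK_b(w(t_*)\one_{(0,b)})$ on $[t_*,t_*+\tau]$. Only finitely many operators $\cK_b$ occur. Also $b\ge\ul/2$, and $l\ge b+d$ during the flush. The rest of $w(t_*)$ lies in a layer of width less than $3d$. By superposition and Lemma~\ref{l1}(b),
\begin{equation}\label{flush}
\|w(t_*+\tau)\|+\int_{t_*}^{t_*+\tau}|f|\,dt\le\eps\|w(t_*)\|+Cd\sup_{x\ge\ul/2}|w(x,t_*)|+C\tau|X(t_*)| .
\end{equation}

\subsection{Control design: proof of Theorem \ref{t2}(a)}

We reduce the norm of the state by an arbitrarily large factor in unit time. By scaling, let $\|w(0)\|+|X(0)|=1$. By controllability there is $f^{\rm r}$ on $[0,1]$ that steers $\dot X^{\rm r}=AX^{\rm r}+Bf^{\rm r}$ from $X(0)$ to $0$, with $|f^{\rm r}|+|X^{\rm r}|\le C$. Put $F(t)=\int_0^tf$ and $F^{\rm r}(t)=\int_0^tf^{\rm r}$. Then
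\begin{equation}\label{XF}
(X-X^{\rm r})(t)=B(F-F^{\rm r})(t)+\int_0^te^{A(t-t')}AB\,(F-F^{\rm r})(t')\,dt' .
\end{equation}
It suffices to make $F$ track $F^{\rm r}$ and to leave $w$ small.

Let $h=1/N$ and $t_j=jh$. On the stage $[t_j,t_{j+1}]$ the controller does the following.
\begin{enumerate}
\item It applies $U=0$ for time $h/3$.
\item It applies $U=\varsigma S$ until the first time $t_*$ at which $F=F^{\rm r}(t_{j+1})$. Here $\varsigma$ is the sign of $F^{\rm r}(t_{j+1})-F(t_j+h/3)$, and $S$ is a large constant.
\item It flushes at $t_*$, with $\tau\le h/3$, and then applies $U=0$ until $t_{j+1}$.
\end{enumerate}

We first show that the input in step 2 reaches the tip, whatever the tip does. Let $p$ solve \eqref{sc} with $U=1$, $s=0$ and zero datum. Then $p\le0$ and $p_x(l,t)\ge0$. Let $p^R$ be the corresponding solution on $(0,R)$, and let $\Gamma$ be the heat kernel of that interval. As in \eqref{ext}, the zero extension of $p$ has the source $Dp_x(l,t)\delta_l$. Evaluating it at $x_0=3\bar l/2$ gives
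\[
0=p^R(x_0,t)+D\int_0^t\Gamma\big(x_0,l(t'),t-t'\big)\,p_x(l(t'),t')\,dt' .
\]
The kernel here is bounded because $x_0-l\ge\bar l/2$, and $p^R(x_0,h/3)<0$ by the strong maximum principle. Hence there is $m_h>0$, independent of the history, with
\begin{equation}\label{pump}
\int_0^{h/3}p_x(l,t)\,dt\ge m_h .
\end{equation}

Set $r_j=\|w(t_j)\|+|F-F^{\rm r}|(t_j)+h$. Suppose inductively that $r_j\le2$ and $|X-X^{\rm r}|(t_j)\le1$. This holds for $j=0$. The constants $C$ below do not depend on $h$, $j$ or $S$.

During steps 1 and 2, write $w=\varsigma Sp+w^\circ$, where $p$ starts at the beginning of step 2. Put
\[
I(t)=S\int_{t_j}^tp_x(l,t')\,dt',\qquad J(t)=\int_{t_j}^t|w^\circ_x(l,t')|\,dt' .
\]
The function $w^\circ$ solves \eqref{sc} with zero input and source $e^{\kappa(x-l)}G^\top X$. Lemma~\ref{l1} gives $J\le Cr_j+Ch(I+J)$. For small $h$, this implies $J\le Cr_j+I/2$. While step 2 lasts,
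\[
I/2-Cr_j\le I-J\le\varsigma\big(F(t)-F(t_j)\big)\le\varsigma\big(F^{\rm r}(t_{j+1})-F(t_j)\big)\le Cr_j .
\]
Thus $\int_{t_j}^t|f|\le I+J\le Cr_j\le 2C$. Choose $S>2C/m_h$. By \eqref{pump}, step 2 ends within time $h/3$. Moreover $|X(t_*)|\le C$.

By Lemma~\ref{l1}(b) and (c), both $\|w(t_*)\|$ and $\sup_{x\ge\ul/2}|w(x,t_*)|$ are bounded in terms of $h$ and $S$. Choose $\eps$ and $d\le\ul/6$ so that the first two terms on the right of \eqref{flush} are at most $h$. If $\Delta<d$, there is $\tau\le h/3$ with $\omega(\tau)\le d$. Then \eqref{flush} and Lemma~\ref{l1}(b) give
\[
\|w(t_{j+1})\|+\int_{t_*}^{t_{j+1}}|f|\,dt\le Ch .
\]
Consequently $r_{j+1}\le Ch$, and $|F-F^{\rm r}|\le Cr_j$ throughout the stage. By \eqref{XF},
\[
|X-X^{\rm r}|(t_{j+1})\le Cr_{j+1}+Ch\sum_{i\le j}r_i\le Ch .
\]
For small $h$ this closes the induction, and $\|w(1)\|+|X(1)|\le Ch$.

Fix $h$ with $Ch\le e^{-\lambda}$ and set $\Delta_\lambda=d$. The input on $[0,1]$ is bounded independently of the history, and so is the state, by Lemma~\ref{l1}(b). Repeating the construction on each unit interval gives \eqref{att}.\qed

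\subsection{Limit on causal feedback: proof of Theorem \ref{t2}(b)}\label{neg}

Let $C_1\ge1$ be the absolute constant found in Step 3. Put
\[
\Delta'=\Delta\ \text{ if }n=0,\qquad \Delta'=\min\Big\{\Delta,\frac{D}{|a|},\frac1{C_1|\kappa|}\Big\}\ \text{ if }n>0 .
\]
Every history with values in $[\ul,\ul+\Delta']$ is admissible. Replace $x$ by $(x-\ul)/\Delta'$ and $t$ by $Dt/\Delta'^2$, keeping the names of all quantities. Now $D=1$, the tip moves in $[0,1]$, and the soma is at some point $-2m<0$. If $n>0$, we have $|a|\le1$ and $C_1|\kappa|\le1$.

Let $\gamma=g+a^2/4$. Let $C_2=0$ if $n=0$, and $C_2=C_1+18$ otherwise. We prove that every attainable rate satisfies
\begin{equation}\label{goal}
\lambda\le\gamma+4800+C_2 .
\end{equation}
Undoing the scaling then gives (b).

Fix a strategy that attains $\lambda$. Fix the initial state $l(0)=1$, $X(0)=0$ and $0\ne w(\cdot,0)\in C_c^\infty(0,1)$. A \emph{play} is a piecewise linear history with values in $[0,1]$, together with the solution that the strategy produces from this state. Extend $u$ by $z$ beyond the tip, so that \eqref{inv} holds for all $x$. By \eqref{att} and Lemma~\ref{l1}(c),
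\begin{equation}\label{ap}
|u(x,t)|+|w(x,t)|+|X(t)|\le Ke^{-\lambda t}\qquad(x\ge-m)
\end{equation}
in every play. Constants denoted $K$ may depend on the strategy, but not on the play or on time.

\medskip\noindent\emph{Step 1: fast moves of the tip.}
Put $Y=u-w=z+\kappa\int_x^\infty w\,d\xi$. Follow a play up to time $t_0$, and then move the tip linearly to $y\in[0,1]$ in time $\tau$. We claim that, as $\tau\to0$,
\begin{equation}\label{fast}
z(t_0+\tau)\to Y(y,t_0),\qquad u(\cdot,t_0+\tau)\to u(\cdot,t_0)\ \text{ in }L^1(0,y).
\end{equation}
The input may depend on $\tau$, but the bound \eqref{ap} does not.

Near a point $-m<x<\min\{y,l(t_0)\}$, the function $w$ is a uniformly bounded solution with bounded source and a fixed continuous datum at $t_0$. Hence $w(x,t_0+\tau)\to w(x,t_0)$. Near a point $x>l(t_0)$, the function $|w|$ is a uniformly bounded subsolution with bounded source and zero datum, so $w(x,t_0+\tau)\to0$. For $x>y$ we have $w(x,t_0+\tau)=0$. By dominated convergence,
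\[
w(\cdot,t_0+\tau)\to w(\cdot,t_0)\one_{x<y}\quad\text{in }L^1(-m,1).
\]
Likewise $u(-m/2,t_0+\tau)\to u(-m/2,t_0)$. Formula \eqref{inv} at $x=-m/2$ gives the first limit in \eqref{fast}. The same formula on $(0,y)$ gives the second.

\medskip\noindent\emph{Step 2: the functional.}
Let $\rho(x)=x^{80}e^{-81x}$, and define
\[
W(y,t)=\int_0^y(y-x)\rho(x)e^{-ax/2}u(x,t)\,dx,\qquad
V(t)=\max_{0<y\le1}\frac{|W(y,t)|}{y^{18}} .
\]
Primes denote spatial derivatives, so $W''=\rho e^{-ax/2}u$. By \eqref{ap},
\begin{equation}\label{small}
|W(y,t)|\le Ke^{-\lambda t}y^{82},
\end{equation}
so the maximum exists. Let $\cV$ be the supremum of $e^{\lambda t}V(t)$ over all plays and all times. It is finite by \eqref{small} and positive by the choice of the initial state. We will show that some play exceeds $\cV$ if \eqref{goal} fails.

\medskip\noindent\emph{Step 3: a bound on the cone.}
If $n=0$, then $z=0$. If $n>0$, we claim that in every play
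\begin{equation}\label{zb}
|z(t)|\le C_1\cV e^{-\lambda t}+C_1|\kappa|\,|W'(l(t),t)| .
\end{equation}
The constants in this step are absolute, and use only $|a|,|\kappa|\le1$.

If $l(t)\le1/2$, then $W''=z\rho e^{-ax/2}$ on $(1/2,1)$. Hence
\[
|z|\le C\,|W(1)-2W(3/4)+W(1/2)|\le C\cV e^{-\lambda t}.
\]
If $l(t)>1/2$, the mean value theorem gives $y_1\in[1/4,1/2]$ with $|W'(y_1,t)|\le8V(t)$. Consider the plays that move the tip quickly to $y_1$ at time $t$. The first case and \eqref{fast} give $|Y(y_1,t)|\le C\cV e^{-\lambda t}$. Since $Y'=\kappa(Y-u)$ and $Y(l)=z$,
\[
z=e^{\kappa(l-y_1)}Y(y_1)-\kappa\int_{y_1}^l\frac{e^{\kappa(l-x)+ax/2}}{\rho(x)}\,W''(x)\,dx .
\]
Two integrations by parts give \eqref{zb}.

\medskip\noindent\emph{Step 4: an inequality at the maximum.}
Suppose that the tip rests at $y$. The function $e^{-ax/2}u$ solves the heat equation with damping $\gamma$ on $(0,y)$. Integrating by parts twice gives
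\begin{equation}\label{Wt}
\partial_tW(y,t)=-\gamma W(y,t)+\rho(y)e^{-ay/2}z+\mathcal E,\qquad\mathcal E:=\int_0^yk(x)W''(x,t)\,dx,
\end{equation}
where $k=\big((y-x)\rho\big)''/\rho$. If the tip were beyond $y$, the middle term would contain $u(y,t)$, which the controller can make large. Placing the tip at $y$ replaces that value by $z$.

With $\theta=80-81y$, direct computation gives
\[
k(y)=-\frac{2\theta}{y},\qquad -k'(y)=\frac{\theta^2-240}{y^2},\qquad
k''(x)=\frac{37920\,(y-x)}{x^4}+\frac{320\,(\theta-2)}{x^3}.
\]
Now consider any time at which $y$ is a maximum point in the definition of $V$, and define $\mathcal E$ by the same integral. Assume $W(y)=Vy^{18}$; the other sign is symmetric. Then $W'(y)=18Vy^{17}+\nu$, where $\nu=0$ if $y<1$ and $\nu\ge0$ if $y=1$. Note that $k(1)=2$. Using $|W(x)|\le Vx^{18}$, we obtain
\[
\mathcal E=k(y)W'(y)-k'(y)W(y)+\int_0^yk''W\,dx\ \ge\ 2\nu+Vy^{16}\big(\theta^2-36\theta-398-20|\theta-2|\big).
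\]

If $\theta\ge2$, the bracket equals $1562-8424y+6561y^2$. This is at least $-4800y^2$, because $8424^2<4\cdot1562\cdot11361$. If $-1\le\theta\le2$, the bracket is at least $-466$ and $y\ge78/81$, so the same bound holds. Therefore
\begin{equation}\label{key}
y^{-18}\mathcal E\ge-4800V+2\nu .
\end{equation}

\medskip\noindent\emph{Step 5: contradiction.}
Suppose that \eqref{goal} fails. For $0<\eps<1/2$, choose a play and a time $t_0$ with $e^{\lambda t_0}V(t_0)\ge(1-\eps)\cV$. Let $y$ be a maximum point, say with $W(y,t_0)>0$. By \eqref{small}, $y$ is bounded below independently of $\eps$. Move the tip to $y$ in time $\tau$, and hold it there for time $h\le1$.

The quantities $W(y,t)$, $W'(y,t)$ and $\mathcal E$ are integrals of $u$ over $(0,y)$ against smooth functions that vanish to high order at $0$. By \eqref{fast}, the move changes them by $o(1)$ as $\tau\to0$. During the hold they change by at most $K\sqrt h\,e^{-\lambda t_0}$. To see this, cut off the test function within distance $\sqrt h$ of $y$, and use the PDE and \eqref{ap}.

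If $n>0$, then $y^{-18}\rho(y)e^{-ay/2}\le1$, and \eqref{zb} gives
\[
e^{\lambda t}|z|\le C_2\cV+e^{\lambda t_0}\nu+K\sqrt h+o(1)
\]
during the hold. The term with $\nu$ is absorbed by the term $2\nu$ in \eqref{key}. Integrating \eqref{Wt} up to $t_1=t_0+\tau+h$, we get
\[
\frac{e^{\lambda t_1}W(y,t_1)}{y^{18}}\ge(1-\eps)\cV+h\Big[(\lambda-\gamma-4800)(1-\eps)\cV-C_2\cV-K\sqrt h\Big]-o(1).
\]
Here $K$ does not depend on $\eps$. Choose $h$ so that the bracket is positive at $\eps=0$. Then choose $\eps$ small, and finally $\tau$ small. The right side exceeds $\cV$, a contradiction.\qed

\medskip
The proof uses a single smooth initial state. The limit therefore also applies to stability in stronger norms, such as the $H^1$-norm of \cite{dkk22}.

\subsection{Closed-loop stability analysis: proof of Theorem \ref{t2}(c)}

Take a strategy that satisfies \eqref{att} with a rate $\lambda_1>\lambda$ and a constant $M_1$. Choose $T$ with $M_1e^{-\lambda_1T}<e^{-\lambda T}$. Run the observer of Theorem~\ref{t1}(a) with a rate greater than $\lambda$.

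On $[jT,(j+1)T]$, apply the input that the strategy assigns to the state $(\hat u,\hat X)(jT)$ and to the history $l(jT+\cdot)$. This law is causal and uses only measured signals. By linearity, the true state is the response of the estimated state to this input, plus the free response of the estimation error. By Lemma~\ref{l1}(b), for $0\le t\le T$,
\[
\Phi(jT+t)\le M_1e^{-\lambda_1t}\Phi(jT)+C_T\,\tilde\Phi(jT),
\]
where $C_T$ does not depend on $j$ or on the history. The error $\tilde\Phi$ obeys \eqref{est} for every input. Iterating the inequality at $t=T$ proves (c), and completes the proof of Theorem~\ref{t2}.\qed

\section{BEST DECAY RATE FOR A CLAMPED CONE}\label{s5}

For $n=0$ we have $w=u$, and the limit can be described more precisely.

\begin{theorem}\label{t3}
Consider \eqref{lin} with $n=0$ under Assumptions~\ref{a1} and~\ref{a2}, with $\Delta>0$.

(a) We have $\lambda_*\le g+a^2/(4D)+4800D/\Delta^2$. Also $\lambda_*\ge1/(C\Delta^2)$ whenever $\Delta\le1/C$.

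(b) There is a universal constant $\Lambda_*\in[\pi^2,4800]$ such that, for unrestricted motion $\omega\equiv\bar l-\ul$,
\[
\lambda_*=g+\frac{a^2}{4D}+\frac{\Lambda_*D}{(\bar l-\ul)^2}.
\]

(c) If the controller knows $l$ on $[0,t+h]$ at time $t$, for some fixed $h>0$, then \eqref{att} can be achieved for every $\lambda$.
\end{theorem}

By (b), the best rate does not depend on how far the soma is from the range of the tip. If $g$ is negative enough, as for a reaction that produces the substance, then $\lambda_*<0$ and no causal feedback stabilizes the plant uniformly. By (c), the obstruction comes from not knowing the immediate future.

\subsection{Order of the best rate}

The upper bound in (a) is \eqref{goal} with $C_2=0$. For the lower bound, apply $U=0$ for time $h\le1$. Then flush with $d=2\Delta$ and with $\tau\le h$ such that $\omega(\tau)\le d$. Lemma~\ref{l1} and \eqref{flush} give
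\[
\|u(h+\tau)\|\le C\big(\eps+\Delta h^{-1/2}\big)\|u(0)\| .
\]
Take $\eps=1/(4C)$ and $h=(4C\Delta)^2$, which is allowed for small $\Delta$. The norm is halved in time at most $2h$. Repeating this proves (a).

\subsection{The universal constant}

Consider the heat equation $v_t=v_{xx}$ on $-m<x<y(t)$ with $v(y(t),t)=0$. Here $y$ is any history with values in $[0,1]$, solutions are continuous in time with values in $L^1$, and no condition is imposed at $-m$. Let $\Lambda_*$ be the supremum of the $\Lambda$ with the following property: for some $m,M>0$, one can assign to each datum and history a solution, depending causally on $y$, such that $\|v(t)\|\le Me^{-\Lambda t}\|v(0)\|$. This definition involves no parameters.

Imposing $v(-m,t)=0$ and comparing with the interval $(-m,1)$ gives the rate $\pi^2/(1+m)^2$. Hence $\Lambda_*\ge\pi^2$.

Multiplication by $e^{-ax/(2D)+(g+a^2/(4D))t}$ and the scaling of Section~\ref{neg} turn any strategy into such an assignment. This proves the inequality $\le$ in (b).

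Conversely, take an assignment with rate $\Lambda$, and put $\lambda=g+a^2/(4D)+\Lambda D/\Delta^2$. We may decrease $m$, by extending data by zero and restricting solutions. So assume $4d:=m\Delta<\ul$. Let $\|u(0)\|=1$. In the original variables, the assignment gives a solution $v$ of $v_t=\cA v$ on $(\ul-4d,l(t))$ that vanishes at the tip, starts from the restriction of $u(0)$, and satisfies $\|v(t)\|\le M'e^{-\lambda t}$. We reproduce $v$ from the soma on a fixed interval $[0,T]$. Constants may now depend on $T$, $d$, $\lambda$ and $M'$.

Let $\eta$ be a smooth cutoff equal to $0$ for $x\le\ul-3d$ and to $1$ for $x\ge\ul-2d$. The difference $e=u-\eta v$ solves \eqref{sc} with source $s=\cA(\eta v)-\eta\cA v$. Both $s$ and $e(0)$ are supported in $x\le\ul-2d$, and interior estimates give $\|s(t)\|\le Ct^{-1/2}$.

Put $b=\ul-d$, $\tau=T/N$ and $e_0=e(0)$. For $j\ge1$, let $e_j$ be the state at time $j\tau$ produced by $s$ during $[(j-1)\tau,j\tau]$, from zero datum and with zero input. It is known at time $j\tau$. Lemma~\ref{l1}(a) and Gaussian bounds give, for large $N$,
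\[
\|e_j\|\le C,\qquad\|e_N\|\le C\tau,\qquad\|e_j\one_{x>b}\|\le C\tau^2 .
\]
On $[j\tau,(j+1)\tau]$, apply $\cK_b(e_j\one_{(0,b)})$ from Lemma~\ref{l2}, with $\eps=\tau^2$. By superposition, $e(T)$ equals $e_N$ plus the free evolutions of $2N$ remainders, each of norm at most $C\tau^2$. Thus $\|e(T)\|\le C\tau$.

For large $N$ we get $\|u(T)\|\le2M'e^{-\lambda T}$, with an input bounded independently of the history. Since $M'$ does not depend on $T$, taking $T$ large and iterating attains every rate below $\lambda$. This proves the formula in (b). The bound $\Lambda_*\le4800$ then follows from (a).

\subsection{Control with preview}

We may assume $h\le1$. At time $0$ the controller knows $l$ on $[0,h]$. Let $v_0=3(\bar l-\ul)/h$, and let $t_*$ minimize $l(t)-v_0t$ on $[0,h]$. Then $t_*\ge2h/3$, and
\[
l(t)\ge l(t_*)-v_0(t_*-t)\qquad(0\le t\le t_*).
\]
Take $d\le\ul/6$ and $\tau\le\min\{h/3,\,d/v_0,\,d^2\}$. Let $b$ be the largest multiple of $d$ with $b\le l(t_*)-2d$. Then $l\ge b+d$ on $[t_*-\tau,t_*]$. Apply $\cK_b(u(t_*-\tau)\one_{(0,b)})$ on that interval, and $U=0$ elsewhere in $[0,h]$.

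By Lemma~\ref{l1}(c), the remaining part $u(t_*-\tau)\one_{x>b}$ is bounded pointwise by $Ch^{-1/2}\|u(0)\|$. Compare its free evolution with the solution on $(0,R)$. At time $t_*$, its mass in $(0,l(t_*))$ is at most $Ch^{-1/2}(d+\sqrt\tau)\|u(0)\|$. Hence
\[
\|u(h)\|\le C\big(\eps+dh^{-1/2}\big)\|u(0)\| .
\]
This factor can be made arbitrarily small, and the input is bounded independently of the history. Iteration proves (c), and completes the proof of Theorem~\ref{t3}.\qed

\section{CONCLUSIONS}\label{s6}

For lengths in a compact positive interval, the growth-speed bound plays different roles in estimation and control. Tubulin can be estimated from the cone at any rate however the tip moves, and this includes the nonlinear model with nonnegative cone concentration. For the linearized plant with an unpredictable length whose increments are bounded by $\omega$, every rate is uniformly attainable exactly when $\omega(0^+)=0$. In all cases the cone sensors give the same supremum of rates as the full state.

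The value of $\Lambda_*$ remains open. Our controllers rest on a density argument, so we have no useful bound on their overshoot, and they need not keep the concentration nonnegative. Designs that respect such constraints would be needed for use in therapy.

\end{document}
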